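# NEARLY MATCHING LOGARITHMIC BOUNDS FOR SPARSE MINIMAX FIR FILTER DESIGN WITH A SMALL RIPPLE SLACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we study how closely an efficient algorithm can approach the sparsest FIR filter of order $N$ that meets a minimax specification. The desired response is arbitrary and is given on a uniform grid of polynomial size. The tolerances have a bounded ratio and may be exceeded by a fixed factor $1+\varepsilon$. We prove that, for $\varepsilon\le 1/1200$, it is NP-hard to come within any constant factor of the minimum number of nonzero coefficients. Under the exponential time hypothesis, no polynomial-time algorithm attains the factor $c\log N/(\log\log N)^3$, where $c>0$ is absolute. This holds even with a single tolerance and no transition band. The bound is nearly tight: $l_1$ minimization followed by rounding attains $O(\log N)$ when the total transition width is $O((\log N)/N)$. For a fixed number of bands with arbitrary transition widths, a quasi-polynomial-time algorithm attains $O(\log N(\log\log N)^2)$ relative to filters with polynomially bounded coefficients.

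*Index Terms*— Finite impulse response (FIR) digital filter, sparse filter design, minimax, hardness of approximation.

## 1. INTRODUCTION

Every zero coefficient of an FIR filter saves a multiplier, so a designer would like the sparsest filter that meets a given minimax specification. Practical methods for this nonconvex problem include matching pursuit [2], coefficient thinning and $l_1$ minimization [3]. Jiang, Kwan, Zhu and Liu [1] solve a sequence of simpler subproblems through their duals, and give a condition under which each subproblem is solved globally. Their condition does not compare the final filter with the sparsest one. In this paper, we ask what guarantee of that kind is possible.

Sparse approximation with a general matrix is NP-hard [4] and is also hard to approximate [5]. Those reductions choose the matrix. In filter design the matrix is fixed, and without transition bands its columns are orthogonal, so that the least-squares problem is solved by sorting. On the positive side, Temlyakov [6] shows that a greedy algorithm with $O_p(s\log(s+1))$ terms matches the best $s$-term trigonometric approximation in $L_p$, $2\le p<\infty$, up to a constant factor. Uniform approximation of functions with a small coefficient $l_1$-norm is treated in [7]. With wide transition bands, the problem is related to learning exponential sums without a frequency gap [9]-[11]. Those algorithms are very fast, but they measure the mean-square error on one interval and do not confine the output to prescribed taps.

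We allow the tolerances to be exceeded by a fixed factor $1+\varepsilon$, and assume a grid of polynomial size and a bounded tolerance ratio. Our main result, Theorem 2, shows that for $\varepsilon\le1/1200$ and general desired responses, a nearly logarithmic loss of sparsity is unavoidable under standard complexity assumptions. It applies even in the orthogonal case, for which we know of no earlier hardness result. The reduction follows the outline of Lund and Yannakakis [12]. The new part is an analytic argument that controls filters using arbitrary taps.

Two upper bounds complement it. Theorem 1 combines standard tools and attains $O(\log N)$ when the total transition width is $O((\log N)/N)$. Theorem 3 nearly attains this factor for a fixed number of bands of any widths, in quasi-polynomial time and against filters with polynomially bounded coefficients.

Section 2 formulates the problem and develops the basic algorithm. The lower bound is proved in Section 3, and arbitrary transition bands are treated in Section 4. Examples and conclusions follow in Sections 5 and 6.

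## 2. BASIC DESIGN ALGORITHM

### 2.1. Problem Formulation

Let $M>N\ge1$ and $\omega_k=2\pi k/M$ for $k\in\mathbb Z_M$. A real filter $\mathbf h=[h_0\ \dots\ h_N]^T$ has the response

$$H(k)=\sum_{n=0}^N h_ne^{-jn\omega_k}.\tag{1}$$

A specification consists of a set $\Omega=-\Omega\subseteq\mathbb Z_M$, desired values $D_k$ with rational real and imaginary parts, and rational tolerances $\delta_k>0$. The design problem is

$$\min\ \|\mathbf h\|_0\qquad\text{s.t.}\quad |H(k)-D_k|\le\delta_k,\quad k\in\Omega.\tag{2}$$

This is the problem of [1] on a uniform grid, with the weight absorbed in $\delta_k$. We assume that it is feasible, with optimal value $s^*\ge1$. We scale it so that $\min\delta_k=1$, and put

$$\kappa=\max\delta_k,\qquad \Delta=1-|\Omega|/M.$$

For $0<\varepsilon\le1$, a *$(\rho,\varepsilon)$-design* is a filter of order at most $N$ with at most $\rho s^*$ nonzero coefficients and errors at most $(1+\varepsilon)\delta_k$.

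Every function on $\mathbb Z_M$ has the form $G(k)=\sum_{n=0}^{M-1}g_ne^{-jn\omega_k}$. Its Wiener norm $\|G\|_A=\sum|g_n|$ is submultiplicative.

### 2.2. Design Strategy

Both algorithms choose a small index set $S$, find a filter of small $l_1$-norm outside $S$, and round it. The second step is the convex problem

$$\min\ \sum_{n\notin S}|h_n|\qquad\text{s.t.}\quad|H(k)-D_k|\le\delta_k+\varepsilon/2,\quad k\in\Omega.\tag{3}$$

Suppose that some filter with errors at most $\delta_k+\varepsilon/4$ has objective value $A$, and that its coefficients obey a known bound with polynomially many digits. Then the ellipsoid method returns, in polynomial time, a feasible point of (3) with value at most $A+1$. This is what we mean by solving (3). The rounding step is Maurey's sampling argument [8].

**Proposition 1:** Given $\mathbf h$ and $S$, let $A=\sum_{n\notin S}|h_n|$. In polynomial time one can find a filter with at most $|S|+\lceil16A^2\varepsilon^{-2}\ln 8M\rceil$ nonzero coefficients whose response is within $\varepsilon/2$ of $H$ on $\mathbb Z_M$.

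*Proof:* Let $L=\lceil16A^2\varepsilon^{-2}\ln8M\rceil$. If $A=0$ or $L>N$, return $\mathbf h$. Otherwise keep the coefficients in $S$ and replace the rest by $L$ independent samples. Each sample picks $n\notin S$ with probability $|h_n|/A$ and adds $A\operatorname{sgn}(h_n)/L$ to that tap. By Hoeffding's inequality, the probability that some real or imaginary part deviates by more than $\varepsilon/\sqrt8$ is at most $4M\exp(-L\varepsilon^2/(16A^2))\le1/2$. The method of pessimistic estimators [13] makes the choice deterministic. ■

### 2.3. Narrow Transition Bands

Solve (3) with $S=\emptyset$, and call the result $\hat{\mathbf h}$. Lagrange interpolation on $\Omega$ supplies the required coefficient bound. For each $t$, apply Proposition 1 to $\hat{\mathbf h}$ with the indices of its $t$ largest coefficients in modulus. Return the sparsest result. The analysis is the usual uncertainty-principle argument [14].

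**Theorem 1:** This polynomial-time algorithm returns a $(\rho,\varepsilon)$-design with $\rho=O(N\Delta+\kappa^2\varepsilon^{-2}\log M)$.

*Proof:* If $s^*\Delta>1/4$, then $N+1<4(N+1)\Delta s^*$ and the bound is immediate. Otherwise, let $\mathbf h^*$ be optimal with support $T$, and put $\mathbf e=\hat{\mathbf h}-\mathbf h^*$. From $\|\hat{\mathbf h}\|_1\le\|\mathbf h^*\|_1+1$ we obtain $\|\mathbf e_{T^c}\|_1\le\|\mathbf e_T\|_1+1$.

The response of $\mathbf e$ is at most $3\kappa$ in modulus on $\Omega$, and at most $\|\mathbf e\|_1$ elsewhere. Splitting the inverse DFT accordingly gives $\mathbf e=\mathbf e'+\mathbf e''$ with $\|\mathbf e'\|_2\le3\kappa$ and $\|\mathbf e''\|_\infty\le\Delta\|\mathbf e\|_1$. Hence

$$\|\mathbf e_T\|_1\le3\kappa\sqrt{s^*}+\tfrac14\left(2\|\mathbf e_T\|_1+1\right),$$

and $\|\hat{\mathbf h}_{T^c}\|_1=\|\mathbf e_{T^c}\|_1\le8\kappa\sqrt{s^*}$. The same bound holds outside the $s^*$ largest coefficients of $\hat{\mathbf h}$. Proposition 1 completes the proof. ■

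## 3. HARDNESS OF THE DESIGN PROBLEM

We encode a graph labeling problem in a specification. Each vertex owns $d$ blocks of taps, and a label switches on $O(\log d)$ of them. The response must be bounded everywhere and have prescribed signs at certain test frequencies. The difficulty is that a filter may take a few taps from every block, or taps from no block at all. We shall show that the latter taps have negligible average effect on the tests, and that thinly used blocks cannot pass many tests without creating a large peak elsewhere.

In this section, $d$ is an integer larger than a suitable absolute constant, $n$ counts vertices, and

$$\gamma=1/72,\qquad\theta=1/600<\gamma/8,\qquad\beta=440/\theta.$$

### 3.1. Building Blocks

We use the following consequence of the PCP theorem and parallel repetition ([15]; see [16, Sec. 2]). A 3SAT formula with $\nu$ clauses can be converted, in time $\nu^{O(\log d)}$, into:

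- a simple regular bipartite graph $(U,V,\mathcal E)$ with $|U|=|V|=n$;
- a label set $\Sigma$ of size $d^{O(1)}$;
- a nonempty set $\Pi_e\subseteq\Sigma^2$ of allowed label pairs for each edge $e$.

If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies less than a fraction $1/(2d^2)$ of the edges. The usual graph is biregular; replicating its vertices equalizes the two sides without changing the optimum.

Put $r=\lceil128\gamma^{-2}\ln(16|\Sigma|^2/\theta)\rceil=O(\log d)$ and $[d]=\{1,\dots,d\}$.

**Proposition 2:** In time $2^{O(d)}$ one can find $r$-element sets $I_a\subseteq[d]$, $a\in\Sigma$, such that for every $J\subseteq[d]$ with $|J|\le d/100$, at most $d$ labels satisfy $|I_a\cap J|\ge r/2$.

*Proof:* For a fixed $J$, a random $r$-set satisfies this inequality with probability at most $2^r100^{-r/2}=5^{-r}$. Let $b(J)$ count the sets chosen so far that satisfy it. Choose each new set to minimize $\sum_J4^{b(J)}$. This sum starts at no more than $2^d$ and grows by a factor of at most $1+3\cdot5^{-r}$ per step. Since $5^r\ge5|\Sigma|$, it ends at no more than $4^d$. ■

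We also need a bounded polynomial whose energy is spread over a spectrum with few additive relations.

**Proposition 3:** For every large prime $p$, one can construct in time $p^{O(1)}$ a real even polynomial $g(t)=\sum_{m\in K}\hat g_me^{jmt}$ such that

$$|g|\le1,\qquad\sum_m\hat g_m^2\ge\gamma,\qquad|\hat g_m|\le\frac1{4\sqrt p}.\tag{4}$$

Here $K=-K\subseteq[-3p^2,3p^2]\setminus\{0\}$, $|K|\le2p$, and every nonzero integer has at most four representations $m+m'$ with $m,m'\in K$.

*Proof:* Let $L=p(p-1)$ and identify $\mathbb Z_L$ with $\mathbb Z_{p-1}\times\mathbb Z_p$. We use Ruzsa's set [17] of points $(\operatorname{ind}a,a)$, $a\in\mathbb F_p^*$, where ind is the discrete logarithm. A sum of two points determines $ab$ and $a+b$, and hence the unordered pair.

Give the point indexed by $a$ the value $\cos(2\pi a^2/p)/(2\sqrt p)$, and give all other points the value zero. Call the resulting $L$-periodic sequence $c_m$. Weil's bound [18] states that

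$$\Big|\sum_{a\ne0}\chi(a)e^{2\pi j(\pm a^2+ba)/p}\Big|\le2\sqrt p$$

for every $b$ and every multiplicative character $\chi$. Thus all DFT values of one period of $c_m$ have modulus at most 1. Also, $\sum c_m^2=1/8+O(p^{-1/2})>1/12$ over one period, by the Gauss sum estimate.

For integers $L\le z<2L$, put

$$f_z(t)=\sum_mc_m\left(1-2|m-z|/L\right)_+e^{jmt}.$$

The transform of the triangular window is a Fejér kernel. Therefore $f_z(t)$ is a convex combination of DFT values multiplied by unimodular numbers, and $|f_z|\le1$. The squared window has sum at least $L/3$, so the average of $\|f_z\|_2^2$ over $z$ exceeds $1/36$. Choose $z$ with $\|f_z\|_2^2\ge1/36$, and take $g=\operatorname{Re}f_z$.

This gives (4). The positive frequencies of $g$ are distinct modulo $L$, so their pairwise sums are distinct. A nonzero integer thus has at most two ordered representations with equal signs and at most two with opposite signs. ■

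Fix a prime $p\in[\beta^2dn^2,2\beta^2dn^2]$. A *block* is a pair $\alpha=(w,i)$ with $w\in U\sqcup V$ and $i\in[d]$. Number the blocks $1,\dots,2nd$, and put

$$Q=100dp^3,\qquad W=Q^{4d},\qquad\ell_\alpha=\sum_{a=0}^{4d-1}(\alpha^a\bmod p)\,Q^a,\qquad g_\alpha(\omega)=g(\ell_\alpha\omega).$$

Call a formal monomial $\prod_\alpha e^{jm_\alpha\ell_\alpha\omega}$ *short* if at most $2d$ of the $m_\alpha$ are nonzero and all $|m_\alpha|\le6p^2$. Then

$$\text{distinct short monomials have distinct frequencies modulo }W.\tag{5}$$

Indeed, write the difference of two frequencies as $\sum m_\alpha\ell_\alpha$, with at most $4d$ nonzero terms. Its signed base-$Q$ digits $\sum_\alpha m_\alpha(\alpha^a\bmod p)$ have modulus at most $48dp^3<Q/2$. If $W$ divides the difference, all these digits vanish. This linear system contains a square Vandermonde system that is nonsingular modulo $p$, so every $m_\alpha$ is zero.

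### 3.2. Construction of the Specification

Put $n_1=2n+1$, $n_2=2n+2$, $q=n_1n_2$ and $M_0=qW$. For $x\in\mathbb Z_q$, let

$$\Gamma_x=\{2\pi k/M_0:\ k\in\mathbb Z_{M_0},\ k\equiv x\ (\mathrm{mod}\ q)\},$$

and write $\langle\cdot\rangle_x$ for the mean over $\Gamma_x$. We have $\langle e^{j\lambda\omega}\rangle_x=0$ unless $W$ divides $\lambda$. By (5), the mean of a combination of short monomials is its constant term.

Number each side of the graph from 1 to $n$. The *address* $x_e\in\mathbb Z_q$ of the edge $e=(u,v)$ is defined by $x_e\equiv u\pmod{n_1}$ and $x_e\equiv v\pmod{n_2}$. The residues $\pm x_e$ are all distinct. Define

$$F_{w,a}=\frac1{2r}\sum_{i\in I_a}g_{(w,i)},\qquad m_e^\pm(\omega)=\min_{(a,b)\in\Pi_e}\pm\left(F_{u,a}(\omega)+F_{v,b}(\omega)\right).$$

Choose *test sets* $P_e^\pm\subseteq\Gamma_{x_e}$ that contain every point with $m_e^\pm\ge\gamma/8$, and only points with $m_e^\pm\ge\theta$. Finite precision suffices for this choice.

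The specification has $N=2M_0$, $M=16N$, $\Omega=\mathbb Z_M$ and $\delta_k=1$. The desired value is $\pm(1+\theta)$ on the sets $P_e^\pm$ and their mirror images, and zero elsewhere. The construction takes time $\nu^{O(d\log d)}$. The specification is always feasible, since Fejér interpolation on the $M_0$-point grid gives a response bounded by $\theta$ that equals $\pm\theta$ at the tests.

### 3.3. Sparsity Gap

**Theorem 2:** Let $s_0=28rn^2p$. There is an absolute constant $c>0$ for which the following holds.

(i) If the formula is satisfiable, a real symmetric filter of order at most $N$ with at most $s_0$ nonzero coefficients meets the specification.

(ii) Otherwise, every filter with errors at most $1+1/1200$ has more than $(cd/\log d)\,s_0$ nonzero coefficients. This holds for filters of any order, with real or complex coefficients.

*Proof of (i):* Let $\mathcal F_m(t)=\big(\sin(mt/2)/(m\sin(t/2))\big)^2$. This kernel has degree $m-1$. Its $m$ translates by multiples of $2\pi/m$ sum to 1, and each vanishes at the centers of the others. Put

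$$\varphi_u(\omega)=\sum_\pm\mathcal F_{n_1}\!\left(n_2W\omega\pm\frac{2\pi u}{n_1}\right),\qquad\varphi_v(\omega)=\sum_\pm\mathcal F_{n_2}\!\left(n_1W\omega\pm\frac{2\pi v}{n_2}\right).$$

For a satisfying labeling $a(w)$, let $H^\circ=\sum_w\varphi_wF_{w,a(w)}$. This polynomial is real and even. It has degree less than $M_0$ and at most $2n\cdot7n\cdot2pr=s_0$ terms. The $\varphi_w$ on each side of the graph sum to at most 1, and $|F_{w,a}|\le1/2$. Hence $|H^\circ|\le1$ everywhere.

On $\Gamma_{x_e}$ we have $H^\circ=F_{u,a(u)}+F_{v,a(v)}$, so $\pm H^\circ\ge\theta$ on $P_e^\pm$. Since $e^{-jM_0\omega}=1$ at every test point, the filter $e^{-jM_0\omega}H^\circ(\omega)$ meets the specification. ■

*Proof of (ii):* Put $s=dn^2p/(800\beta^2)$. Suppose that a filter with at most $s/2$ nonzero coefficients has errors at most $1+\theta/2$. We shall find a labeling that satisfies a fraction $1/(2d^2)$ of the edges. This proves (ii), since $s/(2s_0)\ge cd/\log d$.

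Let $H$ be the real part of the response, restricted to the $M_0$-point grid. It has at most $s$ Fourier coefficients on $\mathbb Z_{M_0}$. By the error bound and Parseval's identity,

$$|H|\le3,\qquad\pm H\ge\theta/2\ \text{ on }P_e^\pm,\qquad\|H\|_A\le3\sqrt s\le\frac p{9\beta^2}.\tag{6}$$

Let $Y$ be a combination of short monomials whose coefficients have modulus at most $y$. By (5), each frequency of $H$ has nonzero mean against at most one of them. Hence

$$|\langle HY\rangle_x|\le\frac{yp}{9\beta^2}.\tag{7}$$

For a block $\alpha$ and $m\in K$, define

$$c_{\alpha,m}(x)=\langle He^{-jm\ell_\alpha\omega}\rangle_x.$$

Let $s_{\alpha,m}$ be the number of frequencies of $H$ congruent to $m\ell_\alpha$ modulo $W$. Then $c_{\alpha,m}$ is a combination of $s_{\alpha,m}$ distinct characters of $\mathbb Z_q$, and $\sum s_{\alpha,m}\le s$ by (5). Since $H$ is real, $c_{\alpha,-m}=\overline{c_{\alpha,m}}$ and $s_{\alpha,-m}=s_{\alpha,m}$.

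*Step 1: Consequence of boundedness.* Fix $x$. Let $0\le\phi_{\alpha,m}=\phi_{\alpha,-m}\le\beta/\sqrt p$, and suppose that $\sigma_\alpha=\sum_m\phi_{\alpha,m}^2\le1$ for every $\alpha$. With $\sigma=\sum_\alpha\sigma_\alpha$, we claim that

$$\sum_{\alpha,m}\phi_{\alpha,m}|c_{\alpha,m}(x)|\le11\,(1+\sigma/d).\tag{8}$$

Put $\psi_\alpha=\sum_m\phi_{\alpha,m}\operatorname{sgn}(c_{\alpha,m}(x))e^{jm\ell_\alpha\omega}$, where $\operatorname{sgn}z=z/|z|$ and $\operatorname{sgn}0=1$. These functions are real, and the left side of (8) equals $\sum_\alpha\langle H\psi_\alpha\rangle_x$.

Pack the blocks greedily into at most $\lfloor\sigma\rfloor+1$ groups, so that in each group $b$ the sum $\sigma^{(b)}$ of the $\sigma_\alpha$ is at most 2. Let $\Psi_b$ be the sum of the $\psi_\alpha$ in group $b$. For any batch of at most $d$ groups, form

$$\mu=\prod_b\frac{(1+\Psi_b)^2}{1+\sigma^{(b)}}=1+\sum_b\frac{2\Psi_b}{1+\sigma^{(b)}}+Y.$$

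All monomials here are short. Each factor has constant term 1, and different factors involve different blocks. Thus $\mu\ge0$ and $\langle\mu\rangle_x=1$.

By Proposition 3, every nonconstant coefficient of $\Psi_b^2$ has modulus at most $4\beta^2/p$. Every nonconstant coefficient of a factor therefore has modulus at most $3\beta/\sqrt p\le1$. A monomial of $Y$ comes either from one $\Psi_b^2$ or from at least two factors, so its coefficient has modulus at most $9\beta^2/p$. Using (6) and (7), we obtain

$$\frac23\sum_b\langle H\Psi_b\rangle_x\le\langle H\mu\rangle_x-\langle H\rangle_x+1\le7.$$

At most $1+\sigma/d$ batches are needed, and (8) follows.

*Step 2: Light blocks contribute little.* Call $\alpha$ *light* if $\sum_ms_{\alpha,m}\le np/\beta^2$, and *heavy* otherwise. Let $C_e$ be the set of light blocks at the two ends of $e$, and put

$$T_e=\frac1{\sqrt p}\sum_{\alpha\in C_e}\sum_{m\in K}|c_{\alpha,m}(x_e)|.$$

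We claim that the average over edges satisfies

$$\mathbb E_eT_e\le55/\beta=\theta/8.\tag{9}$$

First consider the terms with $s_{\alpha,m}>n$. A light block has at most $p/\beta^2$ such terms. Apply (8) at $x_e$, with $\phi_{\alpha,m}=\beta/\sqrt p$ on these terms of $T_e$ and zero elsewhere. Then $\sigma_\alpha\le1$ and $\sigma\le2d$, so these terms contribute at most $33/\beta$ to each $T_e$.

Next let $\alpha=(w,i)$ be light and $s_{\alpha,m}\le n$. Let $\mathcal D_{\alpha,m}$ be the sum of the characters that occur in $c_{\alpha,m}$. With $x$ uniform on $\mathbb Z_q$,

$$c_{\alpha,m}(x_e)=\mathbb E_x\,c_{\alpha,m}(x)\,\mathcal D_{\alpha,m}(x_e-x).$$

Let $\pi_{\alpha,m}(x)$ be the average of $|\mathcal D_{\alpha,m}(x_e-x)|$ over the edges at $w$. Then $\pi_{\alpha,m}\le s_{\alpha,m}$, and $\mathbb E_x\pi_{\alpha,m}^2\le s_{\alpha,m}$ by Jensen's inequality and Parseval's identity.

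Set $\phi_{\alpha,m}(x)=\beta\pi_{\alpha,m}(x)/(n\sqrt p)$ for these pairs, and zero otherwise. These weights are even in $m$ and at most $\beta/\sqrt p$. Moreover,

$$\sigma_\alpha(x)\le\frac{\beta^2}{np}\sum_ms_{\alpha,m}\le1\quad\text{for light }\alpha,\qquad\mathbb E_x\sigma(x)\le\frac{\beta^2s}{n^2p}\le d.$$

A random edge contains a given vertex with probability $1/n$. The contribution of these terms to $\mathbb E_eT_e$ is therefore at most

$$\frac1\beta\,\mathbb E_x\sum_{\alpha,m}\phi_{\alpha,m}(x)|c_{\alpha,m}(x)|\le\frac{22}\beta,$$

by (8). This proves (9).

*Step 3: Use of the tests.* Say that a label $a$ is *listed* at $w$ if at least half of the blocks $(w,i)$, $i\in I_a$, are heavy. Call $e=(u,v)$ *bad* if no $(a,b)\in\Pi_e$ has $a$ listed at $u$ and $b$ listed at $v$. We show that $T_e\ge\theta/2$ for every bad edge.

The Riesz products $\mu_\pm=\prod_{\alpha\in C_e}(1\pm g_\alpha)$ are probability densities on $\Gamma_{x_e}$. Fix $(a,b)\in\Pi_e$, and let $J$ consist of the $2r$ blocks that occur in $F_{u,a}+F_{v,b}$. At least $r/2$ of them are light. With $\tau=\gamma/16$, (4) and (5) give

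$$\Big\langle\mu_+\prod_{\alpha\in J}(1-\tau g_\alpha)\Big\rangle_{x_e}=\left(1-\tau\|g\|_2^2\right)^{|J\cap C_e|}\le e^{-\tau\gamma r/2}.$$

Since $1-y\ge e^{-y-y^2}$ for $|y|\le1/2$, Markov's inequality yields

$$\Pr_{\mu_+}\left[F_{u,a}+F_{v,b}<\gamma/8\right]\le e^{\tau\gamma r/4+2r\tau^2-\tau\gamma r/2}=e^{-\gamma^2r/128}.$$

By a union bound and the choice of $r$, the set $P_e^+$ has $\mu_+$-probability at least $1-\theta/16$. Then (6) gives $\langle H\mu_+\rangle_{x_e}\ge\theta/4$. In the same way, $\langle H\mu_-\rangle_{x_e}\le-\theta/4$.

On the other hand, $\mu_+-\mu_-=2\sum_{\alpha\in C_e}g_\alpha+Y$, where the coefficients of $Y$ have modulus at most $1/(8p)$. By (4) and (7),

$$\frac\theta2\le\langle H(\mu_+-\mu_-)\rangle_{x_e}\le\frac{T_e}2+\frac1{72\beta^2}.$$

Thus $T_e\ge\theta/2$. By (9), at most a quarter of the edges are bad.

*Step 4: Labeling.* There are at most $s\beta^2/(np)=dn/800$ heavy blocks. Hence at most $n/8$ vertices have more than $d/100$ of them, and these vertices meet at most an eighth of the edges. By Proposition 2, every other vertex has at most $d$ listed labels.

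At least half of the edges are therefore not bad and have lists of size at most $d$ at both ends. Give every vertex an independent random label from its list, or any label if the list is empty. The expected fraction of satisfied edges is at least $1/(2d^2)$. ■

**Corollary 1:** Consider algorithms that return a $(\rho,1/1200)$-design for every feasible specification with $\Omega=\mathbb Z_M$, $\delta_k=1$ and $M=16N$.

(a) Unless P = NP, no polynomial-time algorithm attains a constant $\rho$.

(b) Unless NP has quasi-polynomial-time algorithms, no quasi-polynomial-time algorithm attains $\rho=(\log N)^{1-\eta}$ for any fixed $\eta>0$.

(c) Under the exponential time hypothesis, no polynomial-time algorithm attains $\rho=c'\log N/(\log\log N)^3$, where $c'>0$ is absolute.

*Proof:* An algorithm with $\rho\le cd/\log d$ decides the formula, and $\log N=O(d\log d\log\nu)$. For (a), take $d$ constant. For (b), take $d=\lceil(\log\nu)^{2/\eta}\rceil$. For (c), take $d=\lceil\sqrt\nu\rceil$. The formula is then decided in time $2^{o(\nu)}$, which contradicts the hypothesis [19]. ■

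The hardness is not caused by sampling. The polynomial $H^\circ$ is bounded by 1 on the whole circle, and has slope at most $N/2$ by Bernstein's inequality. Each nonzero desired value may therefore be replaced by a triangle of the same height and slope $N$, and $H^\circ$ stays within 1 of this continuous target. The same gap thus holds for best $s$-term trigonometric approximation in the uniform norm.

## 4. ARBITRARY TRANSITION BANDS

When $N\Delta$ is large, a filter can have huge coefficients and still be small on $\Omega$, and Theorem 1 is weak. We now let $\Omega$ consist of at most $B$ arcs of any lengths. Constants in this section may depend on $B$. We first control squared errors by dynamic programming, and then convert them into a bound on the Wiener norm.

### 4.1. Dynamic Program

Dynamic programs for subset selection with banded matrices appear in [20], [21]. The Gram matrix here is not banded, but its off-diagonal blocks have low numerical rank.

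Fix sets $\Omega^{(1)},\dots,\Omega^{(m)}$, each a union of at most $2B$ arcs, an integer $P\ge1$, and targets $D^{(i)}$ bounded by $MP$. For a pair $\mathbf a,\mathbf b\in[-P,P]^{N+1}$, let $H$ be the response of $\mathbf a+\mathbf b$. The *profile* of the pair consists of $\|\mathbf a\|_0$, $\|\mathbf b\|_1$ and, for every $i$, the numbers

$$\sum_{k\in\Omega^{(i)}}|H(k)-D_k^{(i)}|^2,\qquad\sum_{k\in\Omega^{(i)}}H(k)e^{jn\omega_k}\quad(N<n<M).\tag{10}$$

**Proposition 4:** For $0<\xi<1$, one can compute in time $\exp O(m\log^3(MP/\xi))$ a list of such pairs that contains, for every pair, one whose profile differs by at most $\xi$ in each entry.

*Proof:* Let $\xi'$ be the reciprocal of an integer of order $(MP)^C/\xi$, with $C$ large. Rounding coefficients away from zero to multiples of $\xi'$ changes the profile by at most $\xi/2$.

For a prefix supported on $\{0,\dots,l\}$, define the profile using all $l<n<M$. Process the taps in order. At each stage, extend the retained prefixes in all ways, and retain a maximal family whose profiles are $\xi'$-separated in the maximum norm. Expanding the squares in (10) shows that replacing a prefix by its retained representative changes the final profile by $O(MP\xi')$, for any continuation. All replacements together cost at most $\xi/2$.

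It remains to bound the size of a retained family. The linear entries in (10) are obtained by applying to the prefix a matrix indexed by $n'\le l<n$. This matrix is a sum of $O(1)$ matrices of the form

$$\frac{c\,e^{j\alpha(n-n')}}{\sin(\pi(n-n')/M)},\qquad|c|=1/2,\quad\alpha\in\mathbb R.$$

Split $\{0,\dots,l\}$ into $O(\log M)$ intervals, each no longer than its distance to $\{-1,l+1\}$. As a function of $n'$, the reciprocal sine has only real poles, all outside $(-1,l+1)$. By Cauchy's estimate, its Taylor polynomial of degree $t$ about the center of an interval has error $O(M2^{-t})$ on that interval.

All profiles thus lie within $\xi'/4$ of a subspace of dimension $O(m\log^2(MP/\xi))$. Their entries are bounded by $(MP)^{O(1)}$, so a volume argument gives the stated bound. ■

### 4.2. Extension Across the Transition Bands

Assume that $\Omega\ne\mathbb Z_M$. Let $Z\subseteq\Omega$ be the set of band endpoints, let $\varrho(k)$ be the cyclic distance from $k$ to $Z$, and put $\Omega_u=\{k\in\Omega:\varrho(k)\le u\}$. The next result requires no separation between bands or between taps. Its two basic tools, trace norms and reproducing kernels of shift-invariant spaces, are classical [22].

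**Proposition 5:** Let $F$ be a combination of $t$ characters of $\mathbb Z_M$. Suppose that $|F|\le P$ everywhere, where $P\ge16$, and that $\sum_{k\in\Omega_u}|F(k)|^2\le u$ for all $u\ge1$. Then some $G$ agrees with $F$ on $\Omega$ and satisfies $\|G\|_A=O(\sqrt t\log\log P)$.

*Proof:* We use two estimates. First, let $1\le u\le2M$. A bounded function that is supported on $O(u)$ points and has increments $O(1/u)$ has Wiener norm $O(1)$. To see this, apply Cauchy–Schwarz and Parseval to the function for frequencies $|n|\le M/u$, and to its increments for the others. We call such a function a *bump*.

Second, for $X,Y\subseteq\mathbb Z_M$, let $r_{X,Y}(k)$ count the pairs in $X\times Y$ with $x-y=k$. Then

$$\|r_{X,Y}F\|_A\le\Big(t\sum_kr_{X,Y}(k)|F(k)|^2\Big)^{1/2}.\tag{11}$$

Indeed, the matrix $[F(x-y)]_{X\times Y}$ has rank at most $t$, so its trace norm is at most the right side. Now sum its singular value decomposition along the diagonals. The correlation of two unit vectors has Wiener norm at most 1, which gives (11).

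Call a set *controlled* if some function of Wiener norm $O(\sqrt t)$ agrees with $F$ on its intersection with $\Omega$. By submultiplicativity, it suffices to find a partition of unity with $O(\log\log P)$ members, each having Wiener norm $O(1)$ and controlled support.

The functions $\chi_u=\min\{1,(2-\varrho/u)_+\}$ are bumps, and

$$1=\chi_1+\sum_u(\chi_{2u}-\chi_u),$$

where $u\le M$ runs over the powers of 2. The support of $\chi_1$ has $O(1)$ points, and $|F|\le1$ at those in $\Omega$, so it is controlled.

The term $\chi_{2u}-\chi_u$ is supported where $u<\varrho<4u$. Take $X=\{k\in\Omega:u/2\le\varrho(k)\le5u\}$ and $Y=\{y:|y|\le u/2\}$. Then $r_{X,Y}$ vanishes outside $\Omega_{6u}$, and equals $|Y|$ on the part of that support in $\Omega$. By (11), the support is controlled.

To reduce the number of terms, put $L=\lceil4\ln P\rceil$. Call $u$ *critical* if $[u/8,4Lu]$ contains $1$, $M/2$, or a distance between two points of $Z$. There are $O(\log L)$ critical scales, and we keep their terms separately. We merge each maximal run $u_1,\dots,u_2$ of the other scales into the single term $\chi_w-\chi_{8v}$, where $v=u_1/8$ and $w=2u_2$.

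For such a run, $v>1$ and $2Lw<M/2$. The set $Z$ splits into clusters of diameter less than $v$ that are more than $2Lw$ apart. Split the merged term by cluster; each piece is a difference of two bumps. After a translation that puts 0 in the cluster, the piece is supported in $8v<|k|<3w$. Each of the two sides $v\le\pm k\le2Lw$ either lies in $\Omega$ or is disjoint from it. If neither lies in $\Omega$, the support is trivially controlled.

*Both sides lie in $\Omega$.* Cut the integers into consecutive cells of length $v$, and mark each cell independently with probability $1/2$. Let $X$ consist of the points of $[-6w,6w]$ in marked cells. Let $Y$ consist of the points of $[-3w,3w]$ whose own cell and both adjacent cells are unmarked. Then $r_{X,Y}\le6w+1$, and it vanishes outside $\Omega_{9w}$. Also,

$$\mathbb E\,r_{X,Y}(k)=(6w+1)/16\qquad\text{for }2v\le|k|\le3w.$$

By (11), the function $16F\,\mathbb E r_{X,Y}/(6w+1)$ provides the control.

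*Only one side lies in $\Omega$,* say the positive one. Put $f(y)=e^{-y/w}F(v+y)$ for integers $y\ge0$. The energy hypothesis for $y<Lw$ and the bound $|F|\le P$ for $y\ge Lw$ give $\|f\|_2^2=O(w)$.

The sequence $f$ lies in the span of $t$ geometric sequences. The backward shift $T$ preserves this space, and its eigenvalues have modulus $e^{-1/w}$. Let $\psi$ be the element of the space that represents evaluation at 0. Then $T^*T=I-\psi\psi^*$. Taking determinants gives $\|\psi\|_2^2=1-e^{-2t/w}\le2t/w$. For $x\ge0$,

$$f(x)=\sum_{y\ge0}f(x+y)\overline{\psi(y)}=\int e^{jx\zeta}\,d\mu(\zeta),\qquad\|\mu\|\le\|f\|_2\|\psi\|_2=O(\sqrt t).$$

On $[v,3w]$, therefore, $F(k)$ is the integral of $e^{(k-v)/w}e^{j(k-v)\zeta}$ against $\mu$. On this interval, each integrand equals the nearest character of $\mathbb Z_M$ times a bump. The support is again controlled. ■

### 4.3. Overall Procedure

Let $R\ge1$. Assume that (2) remains feasible under the constraints $|h_n|\le R$, and let $s_R^*$ be its optimal value under them. Put

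$$\Lambda=\ln(16MR\kappa/\varepsilon),\qquad P_1=\lceil R+\kappa\rceil,\qquad P_2=16MP_1,\qquad\xi=\varepsilon^2/(48P_2).$$

If $\Omega=\mathbb Z_M$, use Theorem 1. Otherwise, compute two lists by Proposition 4:

1. The first uses the bound $P_1$, the target $D$, and the sets $\Omega_u$ for all powers of two $u\le M$.
2. The second uses the bound $P_2$, the target zero, and the single set $\Omega$.

For every $(\mathbf a_0,\mathbf b_0)$ in the first list and $(\mathbf a_1,\mathbf b_1)$ in the second, let $S=\operatorname{supp}\mathbf a_0\cup\operatorname{supp}\mathbf a_1$. Solve (3) with the coefficient bound $5P_2$, and apply Proposition 1. Return the sparsest result.

**Theorem 3:** For fixed $B$, this procedure takes time $\exp O(\Lambda^4)$ times a polynomial in the input length. It returns a filter of order at most $N$, with errors at most $(1+\varepsilon)\delta_k$ and with

$$O\!\left(\kappa^2\varepsilon^{-2}\log M\,(\log\Lambda)^2\right)s_R^*$$

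nonzero coefficients.

*Proof:* Let $\mathbf h^*$ attain $s=s_R^*$, and let $(\mathbf a_0,\mathbf b_0)$ represent $(\mathbf h^*,\mathbf 0)$ in the first list. Then $\|\mathbf a_0\|_0=s$ and $\|\mathbf b_0\|_1\le\xi$. Let $H_0$ be the response of $\mathbf a_0$. The function $F=H^*-H_0$ has at most $2s$ terms and Wiener norm at most $P_2$. By (10) and the triangle inequality, its energy on $\Omega_u$ is $O(\kappa^2u)$.

Proposition 5 gives a function $G$ that agrees with $F$ on $\Omega$ and has

$$A:=\|G\|_A=O(\kappa\sqrt s\log\Lambda).$$

We may assume $A\le P_2$, since $F$ itself is an extension. As $\Omega=-\Omega$, we may also replace the coefficients of $G$ by their real parts.

The extension may use taps beyond $N$, and the second list removes them. Write $G=G_{\rm in}+G_{\rm out}$, with taps in $[0,N]$ and $(N,M)$, respectively. The function $E=F-G_{\rm in}$ is the response of the pair $(\mathbf h^*-\mathbf a_0,-\mathbf g_{\rm in})$, and $E=G_{\rm out}$ on $\Omega$. Let $(\mathbf a_1,\mathbf b_1)$ represent this pair in the second list, with response $E_1$. In the inner product of $l_2(\Omega)$, (10) gives

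$$\|E_1\|^2\le\|E\|^2+\xi,\qquad|\langle E_1-E,E\rangle|=|\langle E_1-E,G_{\rm out}\rangle|\le\xi A.$$

Hence $\|E_1-E\|^2\le\xi(1+2A)\le(\varepsilon/4)^2$.

The filter with response $H_0+E_1+G_{\rm in}=H^*+(E_1-E)$ therefore has order at most $N$ and errors at most $\delta_k+\varepsilon/4$. Its coefficients are at most $4P_2$ in modulus. For the corresponding $S$ we have $|S|\le3s$, and its $l_1$-norm outside $S$ is at most $2A+1$. Proposition 1 completes the proof. ■

For $M,R\le N^{O(1)}$ and fixed $B,\kappa,\varepsilon$, the factor is $O(\log N(\log\log N)^2)$ and the time is quasi-polynomial. The filters constructed in Section 3 have coefficients of modulus at most 1. Hence, for $\varepsilon\le1/1200$, the exponent of $\log N$ cannot be lowered unless NP has quasi-polynomial-time algorithms.

## 5. EXAMPLES

The first lowpass example of [1] has $\Delta\approx0.044$, $N\le90$ and $\kappa<6$. The second has $\Delta\approx0.05$, $N=64$ and $\kappa=1$. In both, $N\Delta<4$, which is the narrow-transition setting of Theorem 1. A long equalizer with a guard band of fixed width has $N\Delta$ proportional to $N$, and calls for Theorem 3.

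The guarantees are asymptotic. At the orders used in [1], their bounds exceed the filter length, and no numerical improvement over [1] is claimed.

## 6. CONCLUSIONS

We have studied sparse minimax design with arbitrary desired responses, grids of polynomial size, a bounded tolerance ratio and a fixed slack $\varepsilon\le1/1200$. When $N\Delta=O(\log N)$, the best polynomial-time sparsity factor lies between constant multiples of $\log N/(\log\log N)^3$ and $\log N$, assuming the exponential time hypothesis. In this setting, $l_1$ minimization with rounding is nearly optimal in the worst case. For a fixed number of bands and polynomially bounded coefficients, almost the same factor is attainable in quasi-polynomial time for all transition widths.

The hard specifications are irregular, and we prove no hardness for piecewise-constant lowpass responses. We also leave open the case of large slack, the best dependence on $\varepsilon$ and $\kappa$, and a polynomial-time version of Theorem 3.

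## 7. REFERENCES

[1] A. Jiang, H. K. Kwan, Y. Zhu, and X. Liu, "Minimax design of sparse FIR digital filters," in *Proc. IEEE ICASSP*, 2012.

[2] D. Mattera, F. Palmieri, and S. Haykin, "Efficient sparse FIR filter design," in *Proc. IEEE ICASSP*, 2002.

[3] T. Baran, D. Wei, and A. V. Oppenheim, "Linear programming algorithms for sparse filter design," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[4] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, vol. 24, 1995.

[5] D. Foster, H. Karloff, and J. Thaler, "Variable selection is hard," arXiv:1412.4832.

[6] V. Temlyakov, "Sparse approximation and recovery by greedy algorithms in Banach spaces," arXiv:1303.6811.

[7] R. A. DeVore and V. N. Temlyakov, "Nonlinear approximation by trigonometric sums," *J. Fourier Anal. Appl.*, vol. 2, 1995.

[8] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980-1981.

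[9] X. Chen, D. M. Kane, E. Price, and Z. Song, "Fourier-sparse interpolation without a frequency gap," arXiv:1609.01361.

[10] J. Li, A. Liu, and A. Moitra, "Robust model selection and nearly-proper learning for GMMs," in *Proc. NeurIPS*, 2022.

[11] D. Cai, X. Chen, X. Shao, and Y. Wang, "Improved algorithms for learning Fourier-sparse signals," arXiv:2608.06385.

[12] C. Lund and M. Yannakakis, "On the hardness of approximating minimization problems," *J. ACM*, vol. 41, 1994.

[13] P. Raghavan, "Probabilistic construction of deterministic algorithms: Approximating packing integer programs," *J. Comput. Syst. Sci.*, vol. 37, 1988.

[14] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, vol. 49, 1989.

[15] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, 1998.

[16] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, 1998.

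[17] I. Z. Ruzsa, "Solving a linear equation in a set of integers I," *Acta Arith.*, vol. 65, 1993.

[18] A. Weil, "On some exponential sums," *Proc. Nat. Acad. Sci. USA*, vol. 34, 1948.

[19] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, 2001.

[20] A. Das and D. Kempe, "Algorithms for subset selection in linear regression," in *Proc. ACM STOC*, 2008.

[21] D. Bienstock and T. Chen, "Solving convex QPs with structured sparsity under indicator conditions," arXiv:2411.11722.

[22] V. V. Peller, *Hankel Operators and Their Applications*. New York, USA: Springer, 2003.
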